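# Reasoning about Temporal Graph Functional Dependencies with Two Copies of a Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal graph functional dependencies (TGFDs) constrain pairs of pattern matches whose distance in time lies in a given interval. Alipourlangouri, Mansfield, Chiang and Wu stated complexity results and an axiomatization for them. We base this theory on a single countermodel, made of two copies of one pattern. Labels and values range over infinite sets, and time bounds are written in binary. (1) We give short proofs that satisfiability is coNP-complete and implication is NP-complete, provided that no given TGFD has the *bare* pattern, a single wildcard node with no edge. Validation is coNP-complete without this proviso. (2) We show that the proviso cannot be dropped unless NP = coNP. (3) We show that the original seven axioms are incomplete. Under the same proviso, four axioms are sound and complete if intermediate steps may use slightly more general equalities.

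**Index Terms:** temporal graphs, graph dependencies, implication, axiomatization

## I. Introduction

A graph functional dependency (GFD) imposes a value dependency $X\to Y$ on the matches of a pattern $Q$ [2]. A TGFD $(Q,\Delta,X\to Y)$ imposes it on pairs of matches whose distance in time lies in $\Delta$ [1]. The main theoretical claim of [1] is that adding time leaves the complexity of reasoning unchanged.

The argument in [1] uses two temporal closures, one of which intersects and merges validity periods of literals. It rests on two characterization lemmas stated without proof and on three hardness theorems for GFDs. Validity periods are also delicate, as the following example shows.

**Example 1:** Let $P$ be one node $x$ labeled *infusion*. The TGFD $(P,[0,0],\emptyset\to x.dose=100)$ fixes the dose of every infusion, since a match can be paired with itself. A graph that obeys it cannot violate $(P,[30,120],\emptyset\to x.dose=100)$, although the two intervals are disjoint. The closure of [1, Lemma 2] misses this implication, because it keeps each derived literal within the interval of the TGFD that produced it. □

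This suggests dropping validity periods altogether. A violation involves two matches at one distance $d$. We fix $d$, take two copies of the pattern, and add equalities until no TGFD adds another.

**Contributions.** Theorems 1–4 are numbered like their counterparts in [1].

(1) We prove the three complexity results (Theorems 1, 2 and 4), excluding the bare pattern for satisfiability and implication. One countermodel gives the upper bounds for these two problems, and one reduction gives all three lower bounds. The only outside result used is the NP-hardness of Clique (Section III).

(2) The completeness theorem of [1] is false as printed. We give a counterexample, and obtain a corrected theorem, again without the bare pattern, from the same countermodel (Section III-C).

(3) The statements in [1] do not exclude the bare pattern. We show that if it is allowed, Theorems 1 and 2 each imply NP = coNP (Section IV). That section only justifies the exclusion, and the main proofs do not use it.

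## II. Temporal Graph Functional Dependencies

We recall the model of [1] and rewrite its literals as equations.

### A. Temporal Graph Pattern Matching

**Temporal graphs.** A temporal graph $\mathcal G$ is a sequence $G_1,\dots,G_T$ of directed graphs, called snapshots, on one finite node set. Each snapshot labels its nodes and edges, and gives each node values for some attributes. Labels and values come from infinite sets.

**Matches.** A *pattern* $Q$ is a nonempty, connected, directed, labeled graph whose nodes may carry the wildcard label `_`. A *match* of $Q$ at time $t$ is an injective map from $Q$ to $G_t$ that preserves edges, edge labels and non-wildcard node labels. An *embedding* of $Q'$ in $Q$ is such a map from $Q'$ to $Q$. An embedding followed by a match is a match.

**Blank nodes.** The *bare pattern* $W$ is one wildcard node $x$ with no edge. A set of TGFDs is *proper* if none of its members has this pattern. Fix a label # that occurs in no pattern of the input. A node is *blank* in a snapshot if it has label # and no incident edge there. In a pattern other than $W$, every node has an incident edge or a non-wildcard label. Hence **no match of such a pattern uses a blank node**.

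### B. Dependencies

**Syntax.** A TGFD is a triple $\sigma=(Q,\Delta,X\to Y)$. Here $\Delta=[p,q]$ is an integer interval with $0\le p\le q$, written in binary. The sets $X$ and $Y$ are finite sets of literals $u.A=c$ or $u.A=v.B$, where $u,v$ are nodes of $Q$, $A,B$ are attributes and $c$ is a constant. All sets of TGFDs are finite.

**Semantics.** A *pair* for $Q$ is an ordered pair $(h_1,h_2)$ of matches of $Q$, possibly equal. Its *gap* is the absolute difference of their times. For $a\in\{1,2\}$, the *cell* $u^a.A$ denotes attribute $A$ of $h_a(u)$ at the time of $h_a$. An *equation* equates a cell with a cell or a constant. The pair satisfies it if both sides are defined and equal. In these terms, the literals of [1] read as follows:

- $u.A=c$ means the two equations $u^1.A=c$ and $u^2.A=c$;
- $u.A=v.B$ means the equation $u^1.A=v^2.B$.

We allow $X$ and $Y$ to be arbitrary finite sets of equations. Our upper bounds hold for this larger class, and our lower bounds use only literals.

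A pair *matches* $\sigma$ if its gap is in $\Delta$ and it satisfies $X$. It *violates* $\sigma$ if in addition it fails $Y$. We write $\mathcal G\models\sigma$ if no pair violates $\sigma$. Satisfaction is *nontrivial* if also some pair matches $\sigma$. The three problems are these:

- *Satisfiability:* does some $\mathcal G$ nontrivially satisfy every member of $\Sigma$?
- *Implication*, written $\Sigma\models\sigma$: does every $\mathcal G\models\Sigma$ satisfy $\sigma$?
- *Validation:* given $\mathcal G$ and $\Sigma$, does $\mathcal G\models\Sigma$?

In [1], the symbol $\models$ is introduced for nontrivial satisfaction. However, validation is defined there as absence of violations, and the axioms are sound only in that sense. Section III-E treats other readings.

**Entailment.** View a set $E$ of equations as an undirected graph on cells and constants. It is *in conflict* if a walk joins two different constants. It *entails* $s=t$ if it is in conflict or if a walk of positive length joins $s$ to $t$. It entails a set if it entails each member. Entailment is decidable in polynomial time, and a pair that satisfies $E$ satisfies everything that $E$ entails.

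## III. Foundations

We first characterize implication, and then derive the four theorems.

**Placements.** Let $\tau=(Q',\Delta',X'\to Y')$. A *placement* $\theta$ of $\tau$ in $Q$ consists of two embeddings $f_1,f_2$ of $Q'$ in $Q$ and two sides $a_1,a_2\in\{1,2\}$. It acts on equations by replacing each cell $u^k.A$ with $f_k(u)^{a_k}.A$. The definitions give the following fact.

> **(P)** If $(h_1,h_2)$ is a pair for $Q$ with gap $d$, then $(h_{a_1}\circ f_1,\ h_{a_2}\circ f_2)$ is a pair for $Q'$ with gap $|a_1-a_2|\,d$. The latter satisfies an equation $e$ if and only if the former satisfies $\theta e$.

Accordingly, we call $\theta$ *active at $d$* if $|a_1-a_2|\,d\in\Delta'$. Placements with $a_1=a_2$ account for Example 1.

**Definition 3.1 (Chain):** Fix $\Sigma$ and $\sigma=(Q,\Delta,X\to Y)$. A *chain at $d$* is a sequence $X=E_0\subsetneq E_1\subsetneq\dots\subsetneq E_m$ with steps $E_{i+1}=E_i\cup\theta Y'$. In each step, $\theta$ is a placement in $Q$ of some $(Q',\Delta',X'\to Y')\in\Sigma$, it is active at $d$, and $E_i$ entails $\theta X'$. The chain *succeeds* if $E_m$ entails $Y$. □

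Let $N$ count the constants of the input together with the cells of $Q$ over the attributes of the input. Then $N$ is polynomial in the input size, and a chain has at most $N^2$ steps.

**Lemma 1:** *For proper $\Sigma$, we have $\Sigma\models\sigma$ if and only if at every $d\in\Delta$ some chain succeeds.*

**Proof:** Suppose such chains exist. Let $\mathcal G\models\Sigma$, and let a pair with gap $d$ match $\sigma$. By (P) and induction, it satisfies every $E_i$ of a successful chain at $d$. Hence it satisfies $Y$.

Conversely, suppose that no chain succeeds at some $d\in\Delta$. Take a chain at $d$ that cannot be extended, and let $E$ be its last set. Since $E$ does not entail $Y$, it is not in conflict.

Build $\mathcal G$ with $d+1$ snapshots from two disjoint copies of $Q$, with wildcards replaced by #. Copy 1 appears at time $1$ and copy 2 at time $d+1$. The nodes of each copy are blank at all other times. Let $h_a$ map $Q$ onto copy $a$.

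Give each cell that occurs in $E$ the constant in its connected component. If there is none, use a fresh value reserved for that component. Leave all other cells undefined. Then $(h_1,h_2)$ satisfies an equation over the input's constants exactly when $E$ entails it. In particular, this pair violates $\sigma$.

It remains to check that $\mathcal G$ satisfies each $\tau=(Q',\Delta',X'\to Y')\in\Sigma$. A match of $Q'$ avoids blank nodes and has a connected image, so it lies within one copy. It therefore equals $h_a\circ f$ for a side $a$ and an embedding $f$. Thus every pair for $Q'$ arises from a placement $\theta$ as in (P). If the pair matches $\tau$, then $\theta$ is active at $d$ and $E$ entails $\theta X'$. The chain cannot be extended, so $\theta Y'\subseteq E$, and the pair satisfies $Y'$. □

**Lemma 2:** *For proper $\Sigma$, deciding $\Sigma\models\sigma$ is in NP.*

**Proof:** For each interval $[p',q']$ in $\Sigma$, cut $\Delta$ just before $p'$ and just after $q'$. This leaves at most $2|\Sigma|+1$ intervals, which we call *blocks*. All gaps in a block have the same active placements, and hence the same chains. By Lemma 1, it suffices to guess and check one successful chain per block, together with its placements. □

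### A. Satisfiability

Let $\sigma^\bot$ be $\sigma$ with its consequent replaced by $\{u.A=0,\ u.A=1\}$, for any node $u$ and attribute $A$. A pair violates $\sigma^\bot$ exactly when it matches $\sigma$. So satisfiability asks for a graph that satisfies $\Sigma$ and violates $\sigma^\bot$ for every $\sigma\in\Sigma$.

**Lemma 3:** *Let $\Sigma$ be proper and let $\Gamma$ be a set of TGFDs. Some temporal graph satisfies $\Sigma$ and violates every member of $\Gamma$ if and only if $\Sigma$ implies no member of $\Gamma$.*

**Proof:** Necessity is immediate. For sufficiency, choose for each $\gamma\in\Gamma$ a temporal graph that satisfies $\Sigma$ and violates $\gamma$. Pad these graphs with blank nodes to a common node set. Concatenate them in time, separated by runs of all-blank snapshots longer than every time bound in $\Sigma$. (If $\Gamma=\emptyset$, take one all-blank snapshot.) The chosen violations persist. A pair matching a member of $\Sigma$ lies within one of the chosen graphs, so it is not a violation. □

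**One reduction.** Let $(H,k)$ be an instance of Clique, which is NP-complete [9]. We may assume that $H$ has more than $k$ vertices. Form the pattern $H^+$ by directing each edge both ways and adding a node $x$ with an edge to every other node. Give $x$ its own label, all other nodes a second label, and all edges a third. Form $K^+$ in the same way from the complete graph on $k$ vertices. Set

$$\kappa=(K^+,[0,0],\emptyset\to x.A=0),\qquad \eta_c=(H^+,[0,0],\emptyset\to x.A=c)\quad(c=0,1).$$

Let $\mathcal G_H$ have two snapshots. The first is $H^+$ with $A=1$ everywhere. The second is $K^+$, padded with blank nodes, with $A=0$ everywhere.

> **(Yes)** If $H$ has a $k$-clique, then $K^+$ embeds in $H^+$ with $x$ fixed. Hence $\kappa\models\eta_0$, and $\mathcal G_H$ violates $\kappa$.
>
> **(No)** Otherwise $K^+$ matches only in the second snapshot, and $H^+$, by its size, only in the first. Hence $\mathcal G_H$ nontrivially satisfies $\kappa$ and $\eta_1$, and violates $\eta_0$.

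**Theorem 1:** *Satisfiability of proper sets of TGFDs is coNP-complete.*

**Proof:** By Lemma 3, $\Sigma$ is unsatisfiable exactly when $\Sigma\models\sigma^\bot$ for some $\sigma\in\Sigma$. This condition is in NP by Lemma 2.

For hardness, consider $\{\kappa,\eta_1\}$. It is satisfiable in case (No). In case (Yes), a pair matching $\eta_1$ would need both $x.A=0$ and $x.A=1$, so the set is unsatisfiable. □

### B. Implication

**Theorem 2:** *Implication from proper sets of TGFDs is NP-complete.*

**Proof:** Membership is Lemma 2. By (Yes) and (No), $\kappa\models\eta_0$ exactly when $H$ has a $k$-clique. □

### C. Axiomatization

The seven axioms of [1] permit the following steps:

1. assert a TGFD with $Y\subseteq X$;
2. enlarge $X$;
3. enlarge $Q$;
4. compose $X\to Z$ and $Z\to Y$ over a common interval;
5. replace $Y$ by one of its literals;
6. intersect the intervals of two otherwise identical TGFDs;
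7. shrink $\Delta$.

**Proposition 1:** *These seven axioms are incomplete, even for proper sets.*

**Proof:** Each step preserves the property "$Y\subseteq X$, or $\Delta$ lies inside the interval of some member of $\Sigma$". Take $P$ from Example 1, any literal $y$, and
$$\Sigma=\{(P,[0,1],\emptyset\to y),\ (P,[1,2],\emptyset\to y)\}.$$
Then $\Sigma$ implies $(P,[0,2],\emptyset\to y)$, which lacks the property. □

Adding a rule for unions of intervals is not enough. From $\Sigma=\emptyset$ one would still derive only TGFDs with $Y\subseteq X$, whereas $\{x.A=0,\ x.B=0\}\to x.A=x.B$ always holds. We use the following system, whose lines may contain arbitrary equations.

**Axiom 1 (Equality):** *Infer $(Q,\Delta,X\to Y)$ if $X$ entails $Y$.*

**Axiom 2 (Cut):** *From $(Q,\Delta,X\to Z)$ and $(Q,\Delta,Z\cup U\to Y)$, infer $(Q,\Delta,X\cup U\to Y)$.*

**Axiom 3 (Placement):** *From $\tau=(Q',\Delta',X'\to Y')$, infer $(Q,\Delta,\theta X'\to\theta Y')$ if $\theta$ is a placement of $\tau$ in $Q$ that is active throughout $\Delta$.*

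The side condition says $\Delta\subseteq\Delta'$ when $a_1\ne a_2$, and $0\in\Delta'$ when $a_1=a_2$.

**Axiom 4 (Interval Union):** *From $(Q,\Delta_1,X\to Y)$ and $(Q,\Delta_2,X\to Y)$, infer $(Q,\Delta_1\cup\Delta_2,X\to Y)$ if the union is an interval.*

**Theorem 3:** *Axioms 1–4, used over equations, are sound. They are complete for implication from proper sets.*

**Proof:** Axiom 3 is sound by (P). The other three are immediate for each single pair.

Let $\Sigma\models\sigma$ and fix a block. By Lemma 1 it has a successful chain $E_0,\dots,E_m$. We derive $E_i\to Y$, over $Q$ and this block, by downward induction on $i$. Axiom 1 gives $E_m\to Y$. Suppose we have $E_{i+1}\to Y$, where $E_{i+1}=\theta Y'\cup E_i$. A cut with $\theta X'\to\theta Y'$ (Axiom 3) gives $\theta X'\cup E_i\to Y$. A cut with $E_i\to\theta X'$ (Axiom 1) then gives $E_i\to Y$.

Thus $X\to Y$ is derivable over every block, and Axiom 4 joins the blocks. □

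### D. Validation

**Theorem 4:** *Validation of arbitrary sets of TGFDs is coNP-complete.*

**Proof:** A member of $\Sigma$ and a pair that violates it can be guessed and checked in polynomial time. By (Yes) and (No), $\mathcal G_H$ violates $\kappa$ exactly when $H$ has a $k$-clique. □

### E. Remarks on Conventions

The definitions in [1] admit other readings. The complexity results hold under each of the following.

(1) *Nontrivial implication.* Suppose implication refers to nontrivial satisfaction on both sides, and let $\Sigma\cup\{\sigma\}$ be proper. A counterexample nontrivially satisfies $\Sigma$, and either violates $\sigma$ or satisfies $\sigma^\bot$. By Lemma 3, the first kind is absent exactly when $\Sigma$ implies $\sigma$ or some $\tau^\bot$ with $\tau\in\Sigma$. The second kind is absent exactly when $\Sigma\cup\{\sigma^\bot\}$ implies some such $\tau^\bot$. Both conditions are in NP. For hardness, take $\Sigma=\{\kappa,\eta_1\}$ and $\sigma=\eta_0$.

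(2) *Weaker satisfiability.* If one only requires each pattern $Q$ to have a match, as in [2], replace $\sigma^\bot$ by $(Q,[0,0],\emptyset\to\emptyset)^\bot$ in the proof of Theorem 1.

(3) *Induced matches.* If matches must also preserve non-edges, require the same of embeddings. No proof changes.

(4) *Total attributes.* If every node must have every attribute, allow walks of length zero in entailment. In Lemma 1, each cell outside $E$ then receives its own fresh value. Blank nodes receive arbitrary values.

## IV. The Bare Pattern

The pattern $W$ matches every node at every time, so it can carry values through blank snapshots. This changes the complexity. We use the facts that 3-colorability is NP-complete and DNF tautology is coNP-complete [9].

**Proposition 2:** *If $W$ is allowed, then (a) satisfiability is NP-hard, and (b) implication, with binary time bounds, is coNP-hard. Hence neither Theorem 1 nor Theorem 2 extends to all sets of TGFDs unless NP = coNP.*

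**Proof:** (a) Let $H$ be a graph, and let $(b_d,c_d)$, for $1\le d\le6$, list the ordered pairs of distinct colors from $\{1,2,3\}$. With $P$ as in Example 1, take the following TGFDs:

- $(W,[1,1],\emptyset\to x.A_v=x.A_v)$ for each vertex $v$;
- $(P,[d,d],\emptyset\to\{x.B=b_d,\ x.C=c_d\})$ for each $d$;
- $(P,[1,6],\{x.B=x.A_u,\ x.C=x.A_v\}\to\emptyset)$ for each edge $uv$.

Suppose a graph satisfies them all nontrivially. The first family forces $A_v$ to have one value $\chi(v)$ at all nodes and times. The TGFD of an edge $uv$ is matched at some gap $d$, and the second family gives $(\chi(u),\chi(v))=(b_d,c_d)$. So $H$ is 3-colorable.

Conversely, let $\chi$ be a 3-coloring. Take one node and 126 snapshots, with $A_v=\chi(v)$ throughout. At times $20d$ and $21d$, label the node *infusion* and set $(B,C)=(b_d,c_d)$. At other times label it #. The pairs for $P$ with gap in $[1,6]$ are exactly those at times $\{20d,21d\}$. Hence every TGFD is nontrivially satisfied.

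(b) Let $\varphi=\bigvee_k D_k$ be a DNF formula in $z_0,\dots,z_{n-1}$, with $n\ge1$, and put $M=2^n$. A *step for $(k,i)$* is a number $M+b2^i$ with $b\in\{0,1\}$, such that setting $z_i=b$ falsifies no literal of $D_k$. Use attributes $I$ and $A_{k,i}$ for $0\le i\le n$. They are distinct, except that all $A_{k,0}$ are one attribute $S$ and all $A_{k,n}$ are one attribute $F$.

Let $\Sigma$ contain $(W,[0,0],\emptyset\to x.I=1)$ and, for each step $e$ for $(k,i)$, the TGFD
$$(W,\ [e,e],\ x.A_{k,i}=x.I\ \to\ x.I=x.A_{k,i+1}).$$
Thus $A_{k,i}=1$ at some node forces $A_{k,i+1}=1$ at all nodes $e$ time units away. Let
$$\sigma=(W,\ [nM,\ nM+M-1],\ x.S=x.I\ \to\ x.I=x.F).$$
Its gaps $d=nM+\sum_i b_i2^i$ correspond bijectively to truth assignments $b$.

Suppose $\varphi$ is a tautology. In a graph satisfying $\Sigma$, let a pair match $\sigma$ at gap $d$, and choose a term $D_k$ satisfied by the corresponding $b$. The steps $M+b_i2^i$ lead from the time of the first match to that of the second, and force $F=1$ there. So $\Sigma\models\sigma$.

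Suppose instead that $b$ falsifies $\varphi$, and let $d$ be its gap. Take one node, with times numbered $0,\dots,d$ and $I=1$ throughout. Set $A_{k,i}=1$ at each time of the form $\pm e_0\pm\dots\pm e_{i-1}$, where $e_j$ is a step for $(k,j)$ and the empty sum is $0$. Set all remaining values to $0$. This graph satisfies $\Sigma$ and has $S=1$ at time $0$.

A signed sum of $n$ steps containing a minus sign is at most $(n-2)M+M-1<d$. A sum with only plus signs equals $d$ only if $b$ satisfies $D_k$. Hence $F=0$ at time $d$, and $\sigma$ is violated. □

## V. Related Work

**Graph dependencies.** The TGFD model and the complexity statements are due to [1], and our comments refer to its arXiv extended version. GFDs, their complexity, and hardness arguments through subgraph matching come from Fan, Wu and Xu [2]. The closest proofs concern static graphs. Fan and Lu [3] chase a canonical graph, prove a Church–Rosser property, and obtain a complete axiom system. Fan, Liu and Cao [4] use canonical graphs to obtain small models for GFDs. Hellings et al. [5] chase and axiomatize functional constraints over relational patterns. Lemma 1 adapts the canonical-graph method. It needs no Church–Rosser property, since any chain that cannot be extended will do.

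**Relational dependencies.** The two copies play the role of the classical two-tuple counterexample [6]. Chains are a form of the chase [7], and Cut is the usual pseudo-transitivity rule. Lemma 3 is a temporal version of the familiar construction of Armstrong relations by disjoint unions.

**Temporal dependencies.** Triska and Vychodil [8] axiomatize temporal attribute implications using Cut and a time-shift rule, in a setting without graph patterns. The ingredients specific to TGFDs here are same-side placements, the reduction to one gap per block, and the treatment of the bare pattern.

## VI. Conclusion

For sets of TGFDs without the bare pattern, every failed implication has a countermodel made of two copies of one pattern. This gives short proofs that satisfiability is coNP-complete and implication is NP-complete. It also gives four complete axioms over equations, in place of the seven incomplete ones. With the bare pattern, both complexity bounds fail unless NP = coNP, and we leave the exact complexity of that case open.
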